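# Optimal rates of aggregation under partial feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner is given $M$ predictors and $n$ independent inputs. At each input it chooses an experiment and observes the outcome. It must then return a possibly randomized predictor whose risk is, with probability $1-\delta$, close to that of the best of the $M$. We assume that the risks and the laws of the outcomes are continuous affine functions on a compact convex set of states. For $M$ larger than an absolute constant and $\delta\le 1/2$, we bound the optimal rate of aggregation, in the worst case over dictionaries, from above and below. The bounds involve a single observation and a Rényi information of order $\log M/\log(M/\delta)$. They match up to absolute constants if there is only one experiment, or if there are at most $M^{1/3}$ possible predictions. As an application, we find the optimal rates, with no logarithmic gap, for $K\le\sqrt M$ classes and bandit feedback, under the zero-one and the quadratic loss.

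**Mathematics Subject Classification** 62C20 · 62G08 · 62L05

## 1 Introduction

This article determines the optimal rate of aggregation in a large family of problems, including problems in which the empirical risk cannot be computed.

Lecué and Mendelson [15] showed that $M$ bounded predictors can be aggregated with excess risk of order $\log(1/\delta)(\log M)/n$, with probability $1-\delta$, when the target is bounded and the loss is Lipschitz and has a quadratic modulus of convexity. Their procedure compares empirical risks, so it needs to see the targets. Often one sees less: a corrupted target, or only whether a guess was correct. The learner may also have to decide what to observe. The rate then depends jointly on the loss, the noise and the feedback.

We use the following framework. At each input there is an unknown *state* $\theta\in\Theta$, for example the conditional law of the target. A prediction $a\in A$ has expected loss $\rho(a,\theta)$. An *experiment* $\xi\in E$ produces an outcome with law $P_{\xi,\theta}$ on a Polish space $\mathcal Y$.

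**Assumption 1.1** The set $\Theta$ is a compact, convex, metrizable subset of a locally convex space, and $A$ and $E$ are countable. The maps $\rho(a,\cdot)$ are real-valued, affine and continuous, and $L(\theta)=\inf_a\rho(a,\theta)>-\infty$. The maps $\theta\mapsto P_{\xi,\theta}$ are affine and weakly continuous.

For instance, $\Theta$ may consist of the laws on $\mathbb R$ with second moment at most one, with $\rho(a,\theta)=a^2-2a\int y\,d\theta(y)$ for rational $a\in[-1,1]$, and with one experiment that reveals the target. Another example is *bandit feedback* with $K$ classes. There, $\Theta$ is the simplex of laws on $[K]=\{1,\dots,K\}$, and the experiment $\xi\in[K]$ reveals whether the label equals $\xi$.

An *environment* $\nu$ on a measurable space $\Omega$ consists of a probability measure $\mu$ and a measurable map $\theta:\Omega\to\Theta$. A *predictor* $g$ assigns, measurably, a probability measure on $A$ to each input. Its risk, measured from the Bayes risk, is
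$$R_\nu(g)=\int \mathbb E_{a\sim g(\omega)}\big[\rho(a,\theta(\omega))-L(\theta(\omega))\big]\,d\mu(\omega)\in[0,\infty].$$
A *dictionary* is a list of measurable maps $f_1,\dots,f_M:\Omega\to A$.

In round $t\le n$, a *procedure* receives an independent input $X_t\sim\mu$. It chooses $\xi_t$ using $X_t$, the past and its own randomness, and observes $Y_t\sim P_{\xi_t,\theta(X_t)}$. After $n$ rounds it returns a predictor $\tilde f$.

**Definition 1.2** The optimal rate of aggregation $\psi(n,M,\delta)$ is the infimum of the numbers $\varepsilon\ge0$ with the following property. For every $\Omega$ and every dictionary of size $M$, there is a procedure that in every environment satisfies, with probability at least $1-\delta$,
$$R_\nu(\tilde f)\le\min_jR_\nu(f_j)+\varepsilon .$$

**Question 1.3** *Can $\psi(n,M,\delta)$ be read off from what a single observation reveals?*

Let $\nu_1,\dots,\nu_k$ be environments on a common finite set $\Omega_0$. The cost of using one predictor for all of them is
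$$V=\inf_g\frac1k\sum_{i=1}^kR_{\nu_i}(g).$$
A *rule* is a map from $\Omega_0$ to $E$. Given a rule, let $p_i$ be the density of one pair $(X,Y)$ under $\nu_i$, with respect to a common dominating measure. Put
$$H=\sup_{\text{rules}}\bigg[1-\int\Big(\frac1k\sum_{i=1}^kp_i^\alpha\Big)^{1/\alpha}\bigg],\qquad \alpha=\frac{\log M}{\log(M/\delta)} .$$
The integral is the one that defines Gallager's function [9] and Sibson's information of order $\alpha$ [20]. Finally, let
$$\Psi_k=\Psi_k(n,M,\delta)=\sup\Big\{V:\ H\le\frac{\log(1/\delta)}n\Big\},$$
where the supremum is over all families of $k$ environments on finite sets.

**Theorem A** *There are positive absolute constants $c_1,c_2,M_0$ such that, under Assumption 1.1, for all $n\ge1$, $M\ge M_0$ and $0<\delta\le1/2$,*
$$c_1\Psi_{\lfloor\sqrt M\rfloor}\le\psi(n,M,\delta)\le c_2\Psi_{M^2}.$$
*If, in addition, $|E|=1$ or $|A|^3\le M$, then*
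$$c_1\Psi_M\le\psi(n,M,\delta)\le c_2\Psi_M. \tag{1.1}$$

The constants do not depend on the loss, the states or the experiments. The loss need not be convex in the prediction or uniformly bounded. One consequence is that the factor $\log(1/\delta)$ obtained in [15] suffices for every problem covered by (1.1).

**Corollary 1.4** *Under the conditions of (1.1), $\psi(n,M,\delta)\le c\log(1/\delta)\,\psi(n,M,1/2)$ for an absolute constant $c$.*

Our second result evaluates the rate for bandit feedback. The zero-one loss corresponds to $A=[K]$ and $\rho(a,\theta)=1-\theta(a)$. For the quadratic loss, $A$ is the set of rational points of the simplex and $\rho(a,\theta)=\|a\|_2^2-2\langle a,\theta\rangle$.

**Theorem B** *Consider bandit feedback with $K\ge2$ classes, $M\ge\max\{K^2,M_0\}$ and $0<\delta\le1/2$. The following hold up to absolute constant factors.*

1. *For the zero-one loss and $\varepsilon>0$ smaller than an absolute constant, the least $n$ for which $\psi(n,M,\delta)\le\varepsilon$ is of order*
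$$\frac{\log(M/\delta)}{\varepsilon^2}+\frac K\varepsilon\Big(\log\frac1\delta+\frac{\log M}{\log(e+K\varepsilon)}\Big).$$
2. *For the quadratic loss, $\psi(n,M,\delta)$ is of order*
$$\min\Big\{1,\ \frac Kn\Big(\log\frac1\delta+\frac{\log M}{\log K}\Big)\Big\}.$$

When the targets are observed, optimal rates were introduced by Tsybakov [21] and studied in expectation for a wide range of losses by Audibert [2]. Bounds in probability are known for strongly convex or bounded exp-concave losses [1,11,15,16], and for heavy-tailed quadratic problems [17]. For well-specified aggregation of densities in Kullback–Leibler divergence, the rate is $\log(1/\delta)(\log M)/n$ [5]. Thus confidence and dictionary size can interact additively or multiplicatively. In Theorem A their interaction is governed by $\alpha$.

For general feedback, the closest work is on the information ratio [18], exploration by optimization [13,14] and the decision-estimation coefficient [4,8]. For a fixed convex problem, the upper bounds of [8] involve the logarithm of the number of decisions, which is absent from the lower bounds. Our results remove this type of gap for the excess risk in the worst case over dictionaries, and identify the dependence on $\delta$. We make no such claim for an individual dictionary or for cumulative regret.

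For the zero-one loss with bandit feedback, Erez et al. [7] obtained the sample size $O((K^9+\varepsilon^{-2})\log(M/\delta))$. This was improved in [6] to $(K/\varepsilon+\varepsilon^{-2})\log(M/\delta)$, up to logarithmic factors. Theorem B gives the exact order, which can be smaller than that expression by a factor $\log K$. Our procedure may randomize and leave the dictionary. It depends on $n$ and $\delta$, and we do not claim that it is computationally efficient.

Section 2 describes the ideas, and Sect. 3 compares $V$ with $H$. The upper and lower bounds are proved in Sects. 4 and 5, and Theorem B in Sect. 6.

We write $\lesssim$ for an inequality up to an absolute constant. Assumption 1.1 is in force throughout, $M\ge2$ and $\delta\le1/2$. We set
$$m=\log M,\qquad x=\log(1/\delta),\qquad s=\frac xm,\qquad \tau=1-\alpha=\frac{x}{m+x},$$
so that $\alpha=1/(1+s)$ and $m,x\ge1/2$.

## 2 The role of information in aggregation

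This section is informal and is not used in the proofs.

The argument of [15] rests on an alternative. Either the good predictors are close to each other, or their midpoint is better than they are. The inequality behind Theorem A is
$$V\le\Psi_k\Big(1+\frac nxH\Big). \tag{2.1}$$
It expresses a similar alternative: either one predictor serves all the plausible environments, or some experiment helps to tell them apart.

By duality, (2.1) produces a prediction, an experiment and observable scores $\varphi_j$, one for each member of the dictionary. If $f_j$ is much better than the prediction, then $\mathbb Ee^{-s\varphi_j}$ is noticeably below one. Exponential weights keep each cumulative score below about $m$, while deviations at confidence $\delta$ cost $x/s$. The two terms balance at $s=x/m$, which explains the order $\alpha$.

The main obstacle is that (2.1) concerns equal weights, whereas exponential weights can become arbitrarily small. A small weight turns out to cost the square of its logarithm. We therefore restart a predictor whenever its weight has fallen by a factor $M$. Each fall certifies that the procedure has outperformed that predictor. After $i$ restarts the accumulated gain is at least linear in $i$, and the cost is only a power of $\log i$.

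For the lower bound, each input carries a fresh random assignment of the $M$ predictors to the $k$ environments. Successful aggregation then amounts to producing a short list that contains the correct predictor. The learner could aim its experiments at a few leading candidates. However, one experiment cannot be aimed at many candidates at once, because their assignments are independent.

## 3 Preliminaries on value and information

Consider the convex cone of pairs $(t,t\theta)$ with $t\ge0$ and $\theta\in\Theta$. We write its elements as $\sigma=t\theta$ and put $|\sigma|=t$. Extend $\rho(a,\cdot)$, $L$ and $P_{\xi,\cdot}$ to the cone by homogeneity. The first and the last are then additive.

For $p,r\ge0$, let
$$d(p,r)=p+sr-(1+s)p^\alpha r^{1-\alpha}=\int_r^p\big(1-(r/y)^\tau\big)\,dy. \tag{3.1}$$
This function is nonnegative, homogeneous of degree one, and convex in $p$. For nonnegative vectors $w$ and $p$, set $G(w,p)=\inf_{r\ge0}\sum_jw_jd(p_j,r)$. If $\sum_jw_j=1$, the infimum is attained at $r=(\sum_jw_jp_j^\alpha)^{1/\alpha}$, and
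$$G(w,p)=\sum_jw_jp_j-\Big(\sum_jw_jp_j^\alpha\Big)^{1/\alpha}. \tag{3.2}$$

For a finite family $\sigma=(\sigma_j)$ in the cone and weights $w_j\ge0$, define
$$v(w,\sigma)=\inf_a\sum_jw_j\big[\rho(a,\sigma_j)-L(\sigma_j)\big]=L\Big(\sum_jw_j\sigma_j\Big)-\sum_jw_jL(\sigma_j),$$
$$h(w,\sigma)=\sup_\xi\int G(w,p^\xi),\qquad T(w,\sigma)=\sum_jw_j|\sigma_j|+\frac nx\,h(w,\sigma),$$
where $p^\xi$ is the vector of densities of the measures $P_{\xi,\sigma_j}$. Two properties follow from the definitions.

- The functions $v,h,T$ are nondecreasing in $w$, and positively homogeneous in $w$ and in $\sigma$ separately. They do not change when an index is split into copies that share its weight.
- *Merge* a set $S$ of indices into one index, with weight $w(S)=\sum_Sw_j>0$ and element $\sum_Sw_j\sigma_j/w(S)$. Then $v$ decreases by exactly $v(w1_S,\sigma)$. By the convexity of $d$, neither $h$ nor $T$ increases.

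A family of $k$ environments on a finite set is described by the elements $\sigma_i(\omega)=\mu_i(\omega)\theta_i(\omega)$. By (3.2),
$$V=\sum_\omega v(\mathbf 1/k,\sigma(\omega)),\qquad H=\sum_\omega h(\mathbf 1/k,\sigma(\omega)). \tag{3.3}$$
We can *dilute* such a family by adding an input that has probability $1-\lambda$ and the same state in all the environments. This multiplies $V$ and $H$ by $\lambda$. Hence every family satisfies
$$V\le\Psi_k\max\{1,nH/x\}. \tag{3.4}$$

**Lemma 3.1**

1. *If every nonzero $w_j$ is at least $k^{-1}\sum_iw_i$, then $v(w,\sigma)\le4\Psi_kT(w,\sigma)$.*
2. *If $k\le l$, then $\Psi_k\le4\Psi_l$.*
3. *If $|E|=1$, then $\Psi_{k^2}\le2\Psi_k$.*

*Proof* First take $k$ equal weights $1/k$, and normalize so that $\sum_j|\sigma_j|=k$. On $\Omega_0=\mathbb Z_k$, let the $i$th environment have the element $\sigma_{\omega-i}/k$ at $\omega$. By (3.3), this family has $V=v$ and $H=h$. So (3.4) gives $v\le\Psi_kT$.

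For general weights, normalize $\sum_jw_j=1$. Choose integers $n_j\in\{\lfloor kw_j\rfloor,\lceil kw_j\rceil\}$ with sum $k$. Then $w_j/2\le n_j/k\le2w_j$. Repeating the $j$th element $n_j$ times and using monotonicity proves the first claim.

The same rounding turns $k$ environments into $l$ environments, at worst halving $V$ and doubling $H$. The second claim follows from (3.4).

For the third claim, divide $k^2$ environments into $k$ groups of size $k$. Merging each group gives $k$ environments with parameters $V_1$ and $H_1\le H$. Define another $k$ environments on $[k]\times\Omega_0$: the $i$th one draws a group uniformly, displays it as part of the input, and follows the $i$th member of that group. Call their parameters $V_2$ and $H_2$. The merging identity gives $V=V_1+V_2$. Since $G$ is superadditive in $w$ and there is only one experiment, $H_2\le H$. □

The next lemma allows arbitrarily small weights.

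**Lemma 3.2** *Let $a_1,\dots,a_M\in A$ take at most $N$ values, and suppose that $\kappa=k/(2N)\ge2$. Let $q_j>0$ satisfy $\sum_jq_j\le1$, and let*
$$w_j\ge q_j\big(1+\log_\kappa(1/q_j)\big)^2 .$$
*Then, for every $\sigma=(\sigma_1,\dots,\sigma_M)$,*
$$L\Big(\sum_jq_j\sigma_j\Big)-\sum_jq_j\rho(a_j,\sigma_j)\le40\,\Psi_k\,T(w,\sigma).$$

*Proof* Starting from the weights $q$, merge the indices for which $a_j$ has the same value $b$. Denote the resulting weights and elements by $Q_b$ and $\sigma'_b$. Since $\rho(b,\cdot)$ is additive and dominates $L$, the left-hand side is at most $v(Q,\sigma')$.

For $l\ge0$, put $Q_b^l=\kappa^{-l}$ if $Q_b\ge2\kappa^{-l}$, and $Q_b^l=Q_b$ otherwise. Then $Q^0=Q$ and $Q_b^l\le\min\{Q_b,2\kappa^{-l}\}$. In particular, $v(Q^l,\sigma')\to0$. Each difference $Q_b^{l-1}-Q_b^l$ is either zero or at least $\kappa^{-l}$, and in the latter case $Q_b^l=\kappa^{-l}$.

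Suppose that $Q^{l-1}\ne Q^l$. Split each index $b$ into two copies, with weights $Q_b^{l-1}-Q_b^l$ and $Q_b^l$, and merge all the second copies. Every nonzero weight is now at least $\kappa^{-l}$. The total weight is at most $2N\kappa^{1-l}=k\kappa^{-l}$. Lemma 3.1 therefore gives
$$v(Q^{l-1},\sigma')-v(Q^l,\sigma')\le4\Psi_kT(Q^{l-1},\sigma'). \tag{3.5}$$
This also holds trivially when $Q^{l-1}=Q^l$.

The family $(Q^{l-1},\sigma')$ is obtained by merging the original elements with the weights
$$q_j\,Q_{a_j}^{l-1}/Q_{a_j}\le\min\{q_j,2\kappa^{1-l}\}\le5w_j/l^2 .$$
To check the last inequality, put $D=1+\log_\kappa(1/q_j)$. It is clear for $l\le D$. For $l=D+y$ with $y>0$,
$$2l^2\kappa^{1-l}\le2q_jD^2(1+y)^22^{-y}\le5q_jD^2 .$$
Thus $T(Q^{l-1},\sigma')\le5l^{-2}T(w,\sigma)$. Summing (3.5) over $l\ge1$ completes the proof. □

## 4 The optimal aggregation procedure

Put $N=\min\{M,|A|\}$, and fix an integer $k$ such that
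$$\kappa=\frac{k}{2N}\ge\max\{2,M^{1/7}\}. \tag{4.1}$$

**Theorem 4.1** *Under (4.1), $\psi(n,M,\delta)\lesssim\Psi_k$.*

We may assume that $\Psi_k<\infty$. Fix $\gamma>40\Psi_k$. We first construct one round of the procedure. Choosing the experiment and the scores together by a minimax argument is the idea of exploration by optimization [13,14]. An exponential version of it appears in [8].

**Lemma 4.2** *Let $a_1,\dots,a_M\in A$, let $q_j>0$ satisfy $\sum_jq_j\le1$, and let $B_j\ge(1+\log_\kappa(1/q_j))^2$. There is a finitely supported random triple $(a,\xi,\varphi)$, where $\varphi:\mathcal Y\to\mathbb R^M$ is a Borel map with finite range, such that*
$$\sum_jq_jB_j\big(e^{\varphi_j(y)}-1\big)\le0\quad\text{for all }y, \tag{4.2}$$
*and, for every $j$ and every $\theta\in\Theta$,*
$$\mathbb E\rho(a,\theta)-\rho(a_j,\theta)\le\gamma B_j\Big[1+\frac nx\,\mathbb E\int(1-e^{-s\varphi_j})\,dP_{\xi,\theta}\Big]. \tag{4.3}$$

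*Proof* Put $w_j=q_jB_j$, and let $\Phi$ be the set of bounded continuous maps $\varphi$ that satisfy (4.2). We claim that, for every $\xi$ and $\sigma$,
$$\sup_{\varphi\in\Phi}\sum_jw_j\int(1-e^{-s\varphi_j})\,dP_{\xi,\sigma_j}\ge\int G(w,p^\xi). \tag{4.4}$$

For this claim we may normalize $\sum_jw_j=1$. Write $p=p^\xi$ and $z_j=w_jp_j^\alpha/\sum_iw_ip_i^\alpha$, with $z=w$ where the denominator vanishes. Since $s\alpha=1-\alpha$,
$$\sum_{j:\,p_j>0}w_jp_j(z_j/w_j)^{-s}=\Big(\sum_jw_jp_j^\alpha\Big)^{1/\alpha}.$$
The map $z$ takes values in the simplex. It is the limit, almost everywhere for $\sum_jP_{\xi,\sigma_j}$, of continuous maps $z^{(l)}$ into the simplex. For $0<\eta<1$, the formula $e^{\varphi_j}=\eta+(1-\eta)z_j^{(l)}/w_j$ defines an element of $\Phi$. By bounded convergence, the limit in $l$ of $\sum_jw_j\int e^{-s\varphi_j}p_j$ is at most $(1-\eta)^{-s}\int(\sum_jw_jp_j^\alpha)^{1/\alpha}$. Letting $\eta\to0$ and using (3.2) proves (4.4).

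The set $\mathcal K=\{\sigma:\sum_jw_j|\sigma_j|=1\}$ is compact and convex. Each $(a,\xi,\varphi)\in A\times E\times\Phi$ defines a continuous affine function on it:
$$\sigma\mapsto\sum_jq_j\big[\rho(a,\sigma_j)-\rho(a_j,\sigma_j)\big]-\gamma\sum_jw_j\Big[|\sigma_j|+\frac nx\int(1-e^{-s\varphi_j})\,dP_{\xi,\sigma_j}\Big].$$
By Lemma 3.2 and (4.4), the infimum of these functions at any $\sigma\in\mathcal K$ is at most $(40\Psi_k-\gamma)T(w,\sigma)<0$.

By compactness, finitely many of the functions have a minimum that is negative everywhere. Together they map $\mathcal K$ onto a compact convex set disjoint from the nonnegative orthant. By separation, some convex combination of them is bounded above on $\mathcal K$ by a negative constant. We take this combination as the law of the triple.

Round each $\varphi_j$ down to a sufficiently fine grid. This preserves (4.2) and the negativity, and makes the range finite. Taking $\sigma$ with a single nonzero coordinate gives (4.3). □

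We can now describe the procedure. For $i\ge1$, let
$$\pi_i=\frac1{i(i+1)},\qquad \ell_i=1+2\log(1/\pi_i),$$
and let $C_1\ge1$ be an absolute constant chosen below. Each index $j$ passes through its own *stages* $i=1,2,\dots$ and carries a weight $W_j$. At the beginning of its stage $i$, this weight is set to $\pi_i/M$. Round $t$ consists of three steps.

1. For each $j$, with $i$ its current stage, put
$$B_j=C_1\ell_i^2,\qquad q_j=\frac{W_j}{(\ell_i+2)B_j}.$$
For each $\omega\in\Omega$, apply Lemma 4.2 with $a_j=f_j(\omega)$. Let $g_t(\omega)$ be the resulting law of $a$.
2. On receiving $X_t$, draw $(\xi_t,\varphi)$ from the law associated with $X_t$ and observe $Y_t$. Put $\varphi_{j,t}=\varphi_j(Y_t)$.
3. Multiply each $W_j$ by $\exp(\varphi_{j,t}/(\ell_i+2))$. If the result is below $\pi_i/M^2$, stage $i$ of the index $j$ is *completed* and its next stage begins.

The output is the mixture $\tilde f=n^{-1}\sum_{t\le n}g_t$. Tilting weights by their learning rates is a standard device [12], and the restarts resemble the weight sharing of [10].

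Let us check that Lemma 4.2 applies in every round. Since $e^{\lambda y}-1\le\lambda(e^y-1)$ for $0\le\lambda\le1$, inequality (4.2) shows that the multiplication in step 3 does not increase $\sum_jW_j$. The total weight assigned at the beginnings of all stages is at most $\sum_i\pi_i=1$. Hence, at all times,
$$\sum_jq_j\le\sum_jW_j\le1. \tag{4.5}$$
In step 1 we have $W_j\ge\pi_i/M^2$, so (4.1) gives
$$1+\log_\kappa(1/q_j)\lesssim\ell_i+\log C_1 .$$
For a sufficiently large absolute $C_1$, the left-hand side is therefore at most $\sqrt{C_1}\,\ell_i$, as required. Finally, the weights and the vectors $(f_j(\omega))_j$ take only countably many values. So the lemma is used for countably many sets of data, and the procedure is measurable.

*Proof of Theorem 4.1* Fix an environment and an index $j$ that minimizes $R(f_j)$. We may assume that this risk is finite. Let $\mathbb E_{t-1}$ denote expectation conditional on the first $t-1$ rounds. Integrating (4.3) gives, when round $t$ belongs to stage $i$ of $j$,
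$$R(g_t)-R(f_j)\le\gamma C_1\ell_i^2\Big[1+\frac nx\big(1-\mathbb E_{t-1}e^{-s\varphi_{j,t}}\big)\Big]. \tag{4.6}$$
All the terms are finite. To see this, subtract $L$ from both risks in (4.3) and move the exponential term to the left before integrating.

Let $I_i$ be the set of rounds $t\le n$ that belong to stage $i$ of $j$. The event $\{t\in I_i\}$ is determined before round $t$. Since $ye^{1-y}\le1$ for $y\geq 0$, successive conditioning gives
$$\mathbb E\exp\Big(\sum_{t\in I_i}\big(1-\mathbb E_{t-1}e^{-s\varphi_{j,t}}-s\varphi_{j,t}\big)\Big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ the sum in the exponent is at most $x+\log(1/\pi_i)\le x\ell_i$ for every $i$. We work on this event.

Let $\Delta_i$ be the increment of $\log W_j$ during stage $i$, so that $\sum_{t\in I_i}\varphi_{j,t}=(\ell_i+2)\Delta_i$. Summing (4.6) and using $s/x=1/m$,
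$$\sum_{t\in I_i}\big(R(g_t)-R(f_j)\big)\le\gamma nC_1\ell_i^2\Big[1+\ell_i+(\ell_i+2)\frac{\Delta_i}m\Big].$$
In a completed stage $\Delta_i<-m$, so the right-hand side is at most $-\gamma n$. In any stage, (4.5) gives $\Delta_i\le m+\log(1/\pi_i)\le m\ell_i$, so the right-hand side is at most $5\gamma nC_1\ell_i^4$.

If round $n$ belongs to stage $i$, the first $i-1$ stages are completed. Therefore
$$R(\tilde f)-R(f_j)\le\gamma\sup_{i\ge1}\big(5C_1\ell_i^4-(i-1)\big)\lesssim\gamma .$$
Letting $\gamma$ decrease to $40\Psi_k$ completes the proof. □

## 5 The lower bound

Random dictionaries are a classical source of lower bounds [3], and the change of measure below is related to the sphere-packing bound for list decoding [19]. Here it must also withstand the adaptive choice of experiments.

**Theorem 5.1** *There is an absolute constant $M_0$ such that $\psi(n,M,\delta)\gtrsim\Psi_k$ whenever $M\ge M_0$ and $2\le k\le\sqrt M$.*

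Put $c_0=10^{-4}$. Every family has $H\le1$. By dilution, it suffices to prove that $\psi(n,M,\delta)\ge V/8$ for each family $\nu_1,\dots,\nu_k$ on a finite set $\Omega_0$ with
$$V>0,\qquad H\le c_0\min\{1,x/n\}. \tag{5.1}$$

Choose maps $b_i:\Omega_0\to A$ with $R_{\nu_i}(b_i)\le V/8$. On $\Omega=[k]^M\times\Omega_0$, define the dictionary
$$f_j(u,\omega)=b_{u_j}(\omega),\qquad 1\le j\le M .$$
We also define $M$ environments on $\Omega$. In the $j$th one, $u$ is uniform on $[k]^M$, and given $u$, the point $\omega$ and its state follow $\nu_{u_j}$. Write $R_j$ for the risk in this environment. Then $R_j(f_j)\le V/8$.

**Lemma 5.2** *For every predictor $g$ on $\Omega$, the set $J(g)=\{j:R_j(g)<V/4\}$ has at most $8k\log(2k)$ elements.*

*Proof* Let $S\subset[M]$ have at least $8k\log(2k)$ elements, and put $N_i(u)=|\{j\in S:u_j=i\}|$. By Chernoff's inequality,
$$\Pr\big(N_i<|S|/(2k)\big)\le e^{-|S|/(8k)}\le\frac1{2k}.$$
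With probability at least $1/2$, all the $N_i$ are thus at least $|S|/(2k)$. Since risks are nonnegative,
$$\frac1{|S|}\sum_{j\in S}R_j(g)=\mathbb E_u\sum_{i=1}^k\frac{N_i(u)}{|S|}R_{\nu_i}\big(g(u,\cdot)\big)\ge\frac V4 .$$
Hence $S$ is not contained in $J(g)$. □

*Proof of Theorem 5.1* Fix a procedure, and regard its internal randomness as drawn before the first round. Let $\mathbb P_j$ be the law of this randomness and of all the observations in the $j$th environment. Put $J=J(\tilde f)$. It is enough to show that
$$\frac1M\sum_j\mathbb P_j(j\notin J)>\delta. \tag{5.2}$$
Indeed, when $j\notin J$, the excess risk in the $j$th environment is at least $V/8$.

We first define a reference law. For a rule on $\Omega_0$ with densities $p_1,\dots,p_k$, let $p_*$ be the probability density proportional to $(k^{-1}\sum_ip_i^\alpha)^{1/\alpha}$. The numbers $y_i=1-\int p_i^\alpha p_*^{1-\alpha}$ are nonnegative, and
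$$\frac1k\sum_iy_i\le1-(1-H)^\alpha\le2\alpha H. \tag{5.3}$$
Given the past and the first component $u^t$ of the $t$th input, the procedure's choice of experiment is a rule on $\Omega_0$. Define $\mathbb Q$ by drawing $u^t$ uniformly, and then drawing $(\omega_t,Y_t)$ from the density $p_*$ of that rule. The internal randomness keeps its law.

All expectations below are under $\mathbb Q$. Since $p_*>0$ wherever some $p_i>0$, the likelihood ratio $\Lambda_{j,t}$ of $\mathbb P_j$ to $\mathbb Q$ after $t$ rounds is a martingale with mean one. In round $t$ it is multiplied by $p_{u_j^t}/p_*$.

Stop $\Lambda_{j,t}$ when it first exceeds $M^{1/4}$, and call $j$ *active* as long as this has not happened. Denote the stopped martingale by $\bar\Lambda_{j,t}$, and write
$$Z_t=\frac1M\sum_j\bar\Lambda_{j,t}^\alpha=U_t+D_t,$$
where $U_t$ is the contribution of the active indices and $D_t$ that of the others. Put
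$$\beta=\alpha x=\tau m\le m,\qquad \zeta=mM^{-1/4}.$$
We take $M_0$ large enough that $\zeta\le1$ and $m\ge80$.

Next we show that $Z_t$ decreases slowly. Condition on the first $t-1$ rounds, and let
$$S_i=\frac1M\sum_{j\text{ active}}\Lambda_{j,t-1}^\alpha\,1_{\{u_j^t=i\}} .$$
This is a sum of independent variables with values in $[0,b]$, where $b=M^{-3/4}$. Its mean is $U_{t-1}/k$. Hence $\mathbb E_{t-1}e^{S_i/b}\le\exp(2U_{t-1}/(kb))$, and so
$$k\,\mathbb E_{t-1}\max_iS_i\le2U_{t-1}+kb\log k\le2Z_{t-1}+\zeta .$$
The numbers $y_i$ may depend on $u^t$, but they always satisfy (5.3). Therefore
$$Z_{t-1}-\mathbb E_{t-1}Z_t=\mathbb E_{t-1}\sum_iy_iS_i\le2\alpha H(2Z_{t-1}+\zeta).$$
By (5.1), $n\alpha H\le c_0\beta$ and $4\alpha H\le1/2$. Iterating from $Z_0=1$ gives
$$\mathbb EZ_n\ge e^{-8c_0\beta}-2c_0\beta\zeta\ge1-10c_0\beta. \tag{5.4}$$

We now claim that
$$\mathbb ED_n\le\tfrac1{50}e^{-8c_0\beta}. \tag{5.5}$$
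Each stopped martingale has mean one, so $\mathbb ED_n\le M^{-\tau/4}=e^{-\beta/4}$. This proves (5.5) when $\beta\ge40$.

If $\beta<40$, then $\alpha\ge1/2$. The function $\lambda\mapsto\alpha\lambda+\tau-\lambda^\alpha$ is nonnegative, and for $\lambda\ge M^{1/4}$ it is at least
$$\lambda^\alpha(\alpha\lambda^\tau-1)\ge\lambda^\alpha\,\tau\Big(\frac{\alpha m}4-1\Big)\ge\frac\beta{16}\lambda^\alpha .$$
Evaluate it at $\bar\Lambda_{j,n}$, average over $j$ and take expectations. This gives $(\beta/16)\mathbb ED_n\le1-\mathbb EZ_n$. By (5.4), $\mathbb ED_n\le160c_0$, which proves (5.5) in this case too.

By Lemma 5.2, the active indices in $J$ contribute at most $8k\log(2k)M^{-3/4}\le8\zeta$ to $U_n$. Combining this with (5.4) and (5.5),
$$\mathbb E\,\frac1M\sum_j\Lambda_{j,n}^\alpha1_{\{j\notin J\}}\ge0.98\,e^{-8c_0\beta}-(8+2c_0m)\zeta\ge0.96\,e^{-8c_0\beta}.$$
The last step holds for a sufficiently large absolute $M_0$, because $e^{-8c_0\beta}\ge M^{-8c_0}$. Finally, Jensen's inequality and the bound $1/\alpha=1+x/m\le2x$ give
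$$\frac1M\sum_j\mathbb P_j(j\notin J)\ge\big(0.96\,e^{-8c_0\beta}\big)^{1/\alpha}\ge0.96^{2x}e^{-8c_0x}>e^{-x}.$$
This is (5.2). □

*Proof of Theorem A* Let $k=\lfloor\sqrt M\rfloor$, and increase $M_0$ if necessary. The first assertion follows from Theorem 5.1 applied with $k$ and Theorem 4.1 applied with $M^2$.

If $|E|=1$, then $M^2\le k^8$, and Lemma 3.1 gives
$$\Psi_k\lesssim\Psi_M\lesssim\Psi_{M^2}\lesssim\Psi_{k^8}\lesssim\Psi_k .$$
This proves (1.1) in that case.

If $|A|^3\le M$, then $k$ satisfies (4.1), so $\psi(n,M,\delta)$ is of order $\Psi_k$. Since $\Psi_k\le4\Psi_M$, it remains to show that $\Psi_M\lesssim\Psi_k$. Given $M$ environments on a finite set, apply Lemma 3.2 at each input $\omega$. Take $q_j=1/M$, $w_j=64/M$, and let $a_j$ minimize $\rho(\cdot,\sigma_j(\omega))$. Summing over $\omega$ gives $V\lesssim\Psi_k(1+nH/x)$, as required. □

*Proof of Corollary 1.4* Replacing $\delta$ by $1/2$ does not decrease $\alpha$. By the monotonicity of power means, it does not increase $H$. Thus (3.4), used at confidence $1/2$, gives
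$$\Psi_M(n,M,\delta)\le\frac{x}{\log2}\,\Psi_M(n,M,1/2).$$
Now apply (1.1). □

## 6 Aggregation with bandit feedback

In this section an element of the cone is a vector $\sigma\in\mathbb R_+^K$. The experiment $a\in[K]$ gives its two outcomes the masses $\sigma(a)$ and $|\sigma|-\sigma(a)$.

Consider any finite family $(\sigma_j)$ with equal weights of sum one. Write $\mathbb E_j$ for the average over $j$, and let $v$ and $h$ be the quantities of Sect. 3. Put $\bar\sigma=\mathbb E_j\sigma_j$, $t_j=|\sigma_j|$ and $\bar t=|\bar\sigma|$.

**Lemma 6.1** *For every $a\in[K]$ and $\lambda\ge4$,*
$$\mathbb E_j\big(\sqrt{\sigma_j(a)}-\sqrt{\bar\sigma(a)}\big)^2\le\frac{2h}\tau,\qquad \mathbb E_j\big(\sqrt{t_j}-\sqrt{\bar t}\big)^2\le\frac{2h}\tau, \tag{6.1}$$
$$\mathbb E_j\,\sigma_j(a)1_{\{\sigma_j(a)>\lambda\bar\sigma(a)\}}\le2h\Big(1+\frac2{\tau\log\lambda}\Big). \tag{6.2}$$

*Proof* We first note that $d(p,r)\ge\tau(\sqrt p-\sqrt r)^2$. For $p\ge r$, use $1-(r/y)^\tau\ge\tau(1-\sqrt{r/y})$ in (3.1). For $p<r$, use $(r/y)^\tau-1\ge\tau\log(r/y)$, and then $\log(r/p)\le2(\sqrt{r/p}-1)$.

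For nonnegative numbers $p_j$ with mean $\bar p$, it follows that
$$\mathbb E_j(\sqrt{p_j}-\sqrt{\bar p})^2\le2\operatorname{Var}_j(\sqrt{p_j})\le\frac2\tau\inf_r\mathbb E_jd(p_j,r).$$
Sum this over the two outcomes of the experiment $a$. Keeping one outcome gives the first part of (6.1). The reverse triangle inequality in $\mathbb R^2$ gives the second.

The minimizer $r$ of $\mathbb E_jd(\sigma_j(a),r)$ is at most $\bar\sigma(a)$, and the minimum is at most $h$. If $p>\lambda\bar\sigma(a)$, restricting the integral in (3.1) to $[p/2,p]$ gives $d(p,r)\ge(p/2)(1-\lambda^{-\tau/2})$. Now (6.2) follows from $(1-e^{-y})^{-1}\le1+1/y$. □

*Proof of Theorem B* We begin with the upper bounds. A family admissible in the definition of $\Psi_{M^2}$ has $H\le x/n$ and $H/\tau\le(m+x)/n$.

For the zero-one loss, let $a_j$ maximize $\sigma_j(\cdot)$, and let $q_a$ be the proportion of indices with $a_j=a$. Then
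$$v\le\mathbb E_j\big(\sigma_j(a_j)-\bar\sigma(a_j)\big).$$
For the terms with $\sigma_j(a_j)>\lambda\bar\sigma(a_j)$, use (6.2). For the others, use
$$|p-r|\le2\sqrt{\lambda r}\,|\sqrt p-\sqrt r|\qquad(p\le\lambda r), \tag{6.3}$$
followed by the Cauchy–Schwarz inequality and (6.1). Since $\sum_a\sqrt{q_a\bar\sigma(a)}\le\sqrt{\bar t}$, we obtain
$$v\lesssim\sqrt{\frac{\lambda h\bar t}\tau}+Kh\Big(1+\frac1{\tau\log\lambda}\Big).$$
The masses $\bar t$ sum to one over the inputs. Hence (3.3) and Theorem A give
$$\psi(n,M,\delta)\lesssim\sqrt{\frac{\lambda(m+x)}n}+\frac Kn\Big(x+\frac m{\log\lambda}\Big).$$
Take $\lambda=4+\sqrt{K\varepsilon}$. Then $\log\lambda$ is of order $\log(e+K\varepsilon)$, and $\lambda\lesssim1+K\varepsilon/\log(e+K\varepsilon)$. The upper bound in the first part follows.

For the quadratic loss, write $\sigma_j=t_j\theta_j$ and $\bar\sigma=\bar t\,\bar\theta$, where we may assume $\bar t>0$. Then $v\le\mathbb E_jt_j\|\theta_j-\bar\theta\|_2^2$. Put $\eta_j=(\sqrt{t_j}-\sqrt{\bar t})^2$. If $t_j<\bar t/4$, the $j$th term is at most $2t_j\le2\eta_j$. Otherwise, the identity $t_j(\theta_j-\bar\theta)=\sigma_j-\bar\sigma+(\bar t-t_j)\bar\theta$ and (6.3) give
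$$t_j\|\theta_j-\bar\theta\|_2^2\le18\eta_j+32\lambda\sum_a\bar\theta(a)\big(\sqrt{\sigma_j(a)}-\sqrt{\bar\sigma(a)}\big)^2+2\sum_a\sigma_j(a)1_{\{\sigma_j(a)>\lambda\bar\sigma(a)\}} .$$
Lemma 6.1 with $\lambda=4\sqrt K$ now yields $v\lesssim Kh\,(1+1/(\tau\log K))$. Sum over the inputs and note that $V\le2$. Theorem A then gives the upper bound in the second part.

For the lower bounds, let $k\in\{2,K\}$ and $0<z\le1/4$. Consider $k$ environments with a single input. In the $i$th one, the label is $i$ with probability $z$, and is otherwise drawn uniformly from $[k]$. Then $V=z(1-1/k)$ for the zero-one loss, and $V=z^2(1-1/k)$ for the quadratic loss.

Experiments outside $[k]$ give no information. An experiment $a\in[k]$ succeeds with probability $p=(1-z)/k$ in every environment except the $a$th, where it succeeds with probability $p+z$. Using the common law as the reference in the definition of $G$, we get from (3.1)
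$$H\le\frac{d(p+z,p)+d(1-p-z,1-p)}k\le\frac zk\Big(\min\{1,\tau\log(1+2kz)\}+4\tau z\Big).$$
Since $x/\tau=m+x$, it follows that
$$\frac xH\gtrsim\frac{m+x}{z^2}\quad\text{for }k=2,\qquad\qquad \frac xH\gtrsim\frac Kz\Big(x+\frac m{\log(e+Kz)}\Big)\quad\text{for }k=K .$$
As $k\le\sqrt M$, Theorem 5.1 and (3.4) give
$$\psi(n,M,\delta)\gtrsim V\min\Big\{1,\frac{x}{nH}\Big\}.$$
For the first part, take $z$ to be a sufficiently large absolute multiple of $\varepsilon$. Then $\psi(n,M,\delta)>\varepsilon$ whenever $n\le x/H$, for either value of $k$. For the second part, take $z=1/4$ and $k=K$. □
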